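\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\NN{\mathbb N}
\def\RR{\mathbb R}
\def\BB{\mathbb B}
\def\one{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Deep Convolutional Networks and Radial Functions:\\ A Short Proof of the Separation from Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao, Shi and Zhou proved that in high dimension deep convolutional networks approximate Lipschitz radial functions faster than shallow networks do. Their proof joins a network construction to a lower bound quoted from the theory of ridge functions. We give a short, self-contained proof of both halves. For the lower bound, one sum of squares defines a differential operator which annihilates the shallow network and imitates a power of the Laplacian on radial functions. Plancherel's theorem then gives the estimate, with an explicit constant and without any expansion in orthogonal polynomials. For the upper bound, we reduce the construction to two short lemmas and improve the rate from $N^{-1/2}$ to $N^{-1}$. We also recover the rates of Mao, Shi and Zhou for composite functions $f\circ Q$.
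\end{abstract}

\section{Introduction}

Deep convolutional neural networks (DCNNs) are universal approximators \cite{ZhouU}, and they can reproduce fully connected networks with a comparable number of parameters \cite{ZhouD}. Mao, Shi and Zhou \cite{MSZ} showed that on {\bf radial functions} they do strictly better than shallow networks when the dimension is large. Their main theorem \cite[Theorem 3]{MSZ} concerns Lipschitz radial functions on the unit ball $\BB\subset\RR^d$. A DCNN with $O(N)$ free parameters has error $O(N^{-1/2})$ on this class, whereas sums of $N$ ridge functions have worst-case error at least $c_dN^{-1/(d-1)}$.

Our first aim is a simple and complete proof of this theorem. The difficult half is the lower bound, because the ridge functions have arbitrary profiles and may be very large and cancel one another. In \cite{MSZ} this half is quoted from Konovalov, Leviatan and Maiorov \cite{KLM08,KLM09}. We prove it directly, with test functions that are exactly orthogonal to the shallow network.

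Our second aim is to shorten the proofs of the approximation theorems behind the upper bound \cite[Theorems 1 and 2]{MSZ}. The statistical application \cite[Theorem 4]{MSZ} is not treated here.

We use the architecture of \cite{MSZ} unchanged. Throughout, $2\le s\le d$ and $\sigma(u)=\max\{u,0\}$, applied to vectors entrywise. We identify a sequence $w=(w_0,\dots,w_n)$ with the polynomial $\sum_k w_kz^k$, so that convolution is multiplication. A {\it filter} is such a polynomial of degree at most $s$. It maps $v\in\RR^D$ to the vector $w*v\in\RR^{D+s}$ with entries $(w*v)_i=\sum_{k=1}^Dw_{i-k}v_k$.

\begin{definition}\label{net}
Let $J_1\ge0$ and $N\ge1$ be integers. Starting from $h^{(0)}(x)=x\in\RR^d$, define
$$h^{(j)}(x)=\sigma\big(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\big),\qquad j=1,\dots,J_2,$$
with filters $w^{(j)}$, except that at $j=J_1$ only the entries with indices $d,2d,3d,\dots$ are kept. There is no such downsampling if $J_1=0$. With $d_j$ denoting the length of $h^{(j)}$, the depth is $J_2=J_1+\lceil(2N+3)d_{J_1}/(s-1)\rceil$, and the biases must satisfy
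\begin{equation}\label{bias}
b^{(j)}_{s+1}=\dots=b^{(j)}_{d_{j-1}}\qquad\text{for } j<J_2.
\end{equation}
The last layer is $h^{(J_2+1)}=\sigma(Fh^{(J_2)}-b^{(J_2+1)})$, where the matrix $F$ has $2N+3$ identical rows. We write $\mathcal H_N$ for the set of all outputs $c\cdot h^{(J_2+1)}$, $c\in\RR^{2N+3}$, of such networks.
\end{definition}

\section{Main Results}

The theorems are numbered as in \cite{MSZ}. Let $\Omega\subseteq\BB$ and $0<\alpha\le1$, and let $|f|_\alpha=\sup_{u\ne u'}|f(u)-f(u')|/|u-u'|^\alpha$ be the seminorm of $C^{0,\alpha}$. A {\it form} is a real homogeneous polynomial on $\RR^d$. The forms of degree $q$ make up a space of dimension $n_q=\binom{d-1+q}{q}$.

The {\it free parameters} of a construction are the numbers from which all its weights and biases are computed explicitly, and $\mathcal N$ denotes how many there are. The count in \cite{MSZ} also includes the convolutional biases and every entry of the first $J_1$ filters, even when they are given explicitly. We call this larger count $\mathcal N^*$ and bound both.

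\subsection{Rates for composite functions}

\begin{theorem}\label{composite}
Let $Q$ be a polynomial of degree at most $q\in\NN$, let $B_Q=\|Q\|_{C(\Omega)}$, and take $J_1=\lceil(n_qd-1)/(s-1)\rceil$. There is a constant $R=R_Q>0$ with the following property. For every $N\in\NN$ and $f\in C^{0,\alpha}[-B_Q,B_Q]$, the network constructed in Section \ref{construct} satisfies
\begin{equation}\label{rate}
\big\|c\cdot h^{(J_2+1)}-f\circ Q\big\|_{C(\Omega)}\le\frac{2R^\alpha|f|_\alpha}{N^\alpha},\qquad \|c\|_\infty\le\frac{4N\|f\|_\infty}{R},
\end{equation}
with
$$\mathcal N\le2N+(d+q)n_q+3,\qquad \mathcal N^*\le(16+28n_q)N+(8d+q+44)n_q+4s+27.$$
Accuracy $\epsilon\in(0,1]$ is reached with $\mathcal N\le(C+d)d^q\epsilon^{-1/\alpha}$, where $C=2R(2|f|_\alpha)^{1/\alpha}+q+5$.
\end{theorem}

\subsection{Rates for radial functions}

\begin{theorem}\label{radial}
If $Q(x)=|x|^2$ and $f\in C^{0,\alpha}[0,1]$, then (\ref{rate}) holds for every $N\in\NN$ with $J_1=0$, $R=1+4d$, and
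$$\mathcal N\le2N+1,\qquad\mathcal N^*\le(14d+2)N+22d+s+1.$$
Accuracy $\epsilon\in(0,1]$ is reached with $\mathcal N^*\le15\big(5(3|f|_\alpha)^{1/\alpha}+1\big)d^2\epsilon^{-1/\alpha}+22d+s+1$.
\end{theorem}

\subsection{Separation from shallow networks}

Let $\mathcal B$ be the set of functions $f(|x|^2)$ on $\BB$ whose supremum norm and Lipschitz constant, as functions of $x$, have sum at most $1$. Every shallow network of width $N$ with a continuous activation belongs to
$$\mathcal S_N=\Big\{\sum_{k=1}^Nc_k\sigma_k(a_k\cdot x-b_k):\ \sigma_k\in C(\RR),\ a_k\in\RR^d,\ b_k,c_k\in\RR\Big\}.$$
Write $\dist(U,V)=\sup_{\Phi\in U}\inf_{g\in V}\|\Phi-g\|_{L_\infty(\BB)}$.

\begin{theorem}\label{main}
Let $J_1=0$. For every $N\in\NN$,
\begin{equation}\label{lower}
\dist(\mathcal B,\mathcal S_N)\ge\frac1{56d^2}\,N^{-\frac1{d-1}}
\end{equation}
and
\begin{equation}\label{upper}
\dist(\mathcal B,\mathcal H_N)\le\frac{1+\sqrt d}{2N}\le3\sqrt{1+4d}\,N^{-\frac12}.
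\end{equation}
\end{theorem}

The theorem in \cite{MSZ} consists of (\ref{lower}) with an unspecified constant and the weaker bound in (\ref{upper}). It separates the two rates for $d\ge4$. The stronger bound separates them for $d=3$ as well.

\section{Comparisons and Discussion}

The closest earlier work on (\ref{lower}) is that of Oskolkov \cite{Osk} for $d=2$ and of Konovalov, Leviatan and Maiorov \cite{KLM08,KLM09} for general $d$. They showed that, up to constants, sums of about $m^{d-1}$ ridge functions approximate a radial function in $L_2$ no better than polynomials of degree about $m$. Their comparison theorem is still the tool quoted in recent work \cite{Wang}. Lemma \ref{compare} is an explicit version of it, so the principle is theirs and our contribution is the proof. The earlier method, which we describe from memory, expands functions on the ball in Chebyshev or Gegenbauer ridge polynomials and bounds a quadrature error on the sphere in each degree. We need only one polynomial on the sphere and one use of the Cauchy--Schwarz inequality. The lower bounds for full Sobolev classes, for which see \cite{GSSV}, do not provide a radial target.

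The ingredients of our proof are individually familiar. Forms vanishing at the ridge directions, and the associated differential operators, are classical in questions of density \cite{LP,Pinkus}. A product of $N$ directional derivatives is used for a lower bound in \cite{CWW}. Our operator has order only about $N^{1/(d-1)}$, and its symbol is controlled. Testing a cubature formula on a polynomial that vanishes at its nodes is standard \cite[Section 8.2]{DTU}. Eldan and Shamir \cite{ES} compared radial and ridge functions through the Fourier transform, for a specially chosen measure on $\RR^d$. Counting sign changes to keep a sine away from polynomials appears in the depth separations of Daniely \cite{Dan} and of Bortolotto, Ganacim and Oliveira \cite{BGO}. Those two results assume bounds on the weights or profiles, which are absent from $\mathcal S_N$.

The upper bounds follow the design of \cite{MSZ}: extract linear features, make copies of them, and interpolate twice. Factoring a long filter and shifting the biases are ideas of Zhou \cite{ZhouDist,ZhouU,ZhouD}, and Lemma \ref{ridge} is a known fact \cite{LP,ZhouDist}. We prove all of these. The verification is shorter because one lemma serves both convolutional groups, whole polynomials are interpolated in place of their monomials, and Theorems \ref{composite} and \ref{radial} share one proof. The better rate in (\ref{upper}) comes from the second-order error of linear interpolation and from quadratically spaced knots.

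\section{Constructing the Deep Network}\label{construct}

For a form $P$ of degree $\ell$ and a smooth univariate function $r$, the chain rule gives
\begin{equation}\label{chain}
P(\partial)\,r(a\cdot x)=P(a)\,r^{(\ell)}(a\cdot x).
\end{equation}
Our first use of this identity is needed only for Theorem \ref{composite}.

\begin{lemma}\label{ridge}
There are unit vectors $\xi_1,\dots,\xi_{n_q}$ such that every polynomial $Q$ of degree at most $q$ equals $\sum_kp_k(\xi_k\cdot x)$ for some univariate polynomials $p_k$ of degree at most $q$, with $p_k(0)=0$ for $k>1$.
\end{lemma}

\begin{proof}
Evaluations at unit vectors span the dual of the space of forms of degree $q$. Choose $\xi_1,\dots,\xi_{n_q}$ giving a basis. If a form $P$ of degree $\ell\le q$ vanishes at all $\xi_k$, then so does $x_1^{q-\ell}P$, and hence $P=0$. Every linear functional on the forms of degree $\ell$ is $P(\partial)$ for a form $P$ of degree $\ell$, and $P(\partial)(\xi_k\cdot x)^\ell=\ell!\,P(\xi_k)$. Thus no nonzero functional annihilates all the $(\xi_k\cdot x)^\ell$, so they span the forms of degree $\ell$. Apply this to each homogeneous part of $Q$, and put the constant term into $p_1$.
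\end{proof}

\subsection{Realizing a long convolution}

We write $\one$ for a vector of ones of the appropriate length.

\begin{lemma}\label{block}
Let $D,L\in\NN$ and $B_0\in\RR$, and let $W\ne0$ be a real polynomial of degree at most $L(s-1)$. There are $L$ convolutional layers obeying (\ref{bias}) and a constant $B_L$ such that, on every input $v+B_0\one$ with $v\in[-1,1]^D$, the last layer equals $W*v+B_L\one\in\RR^{D+Ls}$ both before and after activation. The layers are determined by $B_0$ and $\deg W+1$ filter entries.
\end{lemma}

\begin{proof}
Up to its leading coefficient, $W$ is a product of monic real factors of degree $1$ or $2$. Multiply these factors together one at a time, starting a new product whenever the degree reaches $s-1$ or $s$. This gives at most $L$ monic filters. Pad the list with the filter $1$ and put the leading coefficient into the first filter, so that $W=w^{(L)}\cdots w^{(1)}$. Apart from $\deg W+1$ entries, all filter entries are fixed at $0$ or $1$.

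For $1\le j\le L$ set
$$B_j=\prod_{i=1}^j\|w^{(i)}\|_1,\qquad b^{(j)}=B_{j-1}\,w^{(j)}*\one-B_j\one.$$
The entries of $w^{(j)}*\one$ involved in (\ref{bias}) all equal $\sum_kw^{(j)}_k$, so (\ref{bias}) holds. Put $v^{(0)}=v$ and $v^{(j)}=w^{(j)}*v^{(j-1)}$. For $j\ge1$ we have $\|v^{(j)}\|_\infty\le B_j$, and therefore
$$w^{(j)}*(v^{(j-1)}+B_{j-1}\one)-b^{(j)}=v^{(j)}+B_j\one\ge0.$$
So $\sigma$ acts as the identity in every layer, and $v^{(L)}=W*v$.
\end{proof}

\subsection{Realizing a composition of two splines}

Take knots $\tau_0<\dots<\tau_{2N+1}$ and a function $g$ on $[\tau_1,\tau_{2N+1}]$. Let $I_\tau g$ be the continuous function which vanishes up to $\tau_0$, agrees with $g$ at the other knots, is linear between consecutive knots, and is constant after $\tau_{2N+1}$. Then
\begin{equation}\label{spline}
I_\tau g(u)=\sum_{j=0}^{2N+1}\gamma_j\,\sigma(u-\tau_j),
\end{equation}
where $\gamma_j$ is the jump of the slope at $\tau_j$. For knots with equal spacing $\delta$ we have $|\gamma_j|\le4\|g\|_\infty/\delta$.

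For $u\in[\tau_j,\tau_{j+1}]$ with $j\ge1$, the value $I_\tau g(u)$ is a convex combination of $g(\tau_j)$ and $g(\tau_{j+1})$. Hence $|I_\tau g(u)-g(u)|$ is at most the oscillation of $g$ on that interval. If $g\in C^2$, we also have the usual remainder formula
\begin{equation}\label{remainder}
I_\tau g(u)-g(u)=\tfrac12g''(\eta)(u-\tau_j)(\tau_{j+1}-u)\quad\text{for some }\eta\in[\tau_j,\tau_{j+1}].
\end{equation}
We reserve the letter $t$ for the knots $t_j=-1+(j-1)/N$, so that $[t_1,t_{2N+1}]=[-1,1]$.

\begin{lemma}\label{twice}
Let $D=d_{J_1}$, and suppose that $h^{(J_1)}(x)=v(x)+B\one$ for $x\in\BB$, with $v(x)\in[-1,1]^D$ and a constant $B$. Given univariate polynomials $p_1,\dots,p_D$, put
$$\widehat Q(x)=\sum_{k=1}^D(I_tp_k)(v_k(x)).$$
For any knots $\tau$, the remaining layers can be chosen so that the first $2N+2$ entries of $h^{(J_2+1)}$ are $\sigma(\widehat Q-\tau_j)$, $0\le j\le2N+1$. In particular, $(I_\tau g)\circ\widehat Q$ is the output with $c=(\gamma_0,\dots,\gamma_{2N+1},0)$.
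\end{lemma}

\begin{proof}
Apply Lemma \ref{block} with $L=J_2-J_1$ and $W=\sum_{j=0}^{2N+1}z^{jD}$. The zeros of $W$ are roots of unity, so the filters are explicit. This convolution makes $2N+2$ copies of $v$, since $(W*v)_{jD+k}=v_k$ for $0\le j\le2N+1$ and $1\le k\le D$.

The bias $b^{(J_2)}$ is unrestricted, so we may add $B_L+t_j$ to its entry $jD+k$. That entry of $h^{(J_2)}$ becomes $\sigma(v_k-t_j)$. By (\ref{spline}), $\widehat Q$ is a linear combination of these entries. Use its coefficient vector as every row of $F$, and take $b^{(J_2+1)}=(\tau_0,\dots,\tau_{2N+1},0)$.
\end{proof}

\subsection{Deriving the rates}

\begin{proof}[Proof of Theorems \ref{composite} and \ref{radial}]
We first arrange the hypothesis of Lemma \ref{twice} with $Q=\sum_kp_k(v_k)$. For Theorem \ref{radial}, take $v(x)=x$, $B=0$ and $p_k(u)=u^2$. For Theorem \ref{composite}, take $\xi_k$ and $p_k$ from Lemma \ref{ridge}, and apply Lemma \ref{block} with $L=J_1$, $B_0=0$ and
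$$W=\sum_{k=1}^{n_q}\sum_{i=1}^d(\xi_k)_i\,z^{kd-i}.$$
Downsampling keeps $D=1+\lfloor sJ_1/d\rfloor\ge n_q$ entries. Here $v_k(x)=(W*x)_{kd}$ equals $\xi_k\cdot x$ for $k\le n_q$ and vanishes for $k>n_q$. Set $p_k=0$ for $k>n_q$.

Let $K=\frac18\sum_k\|p_k''\|_{C[-1,1]}$. By (\ref{remainder}), $|\widehat Q-Q|\le K/N^2$ on $\BB$. Take $R=1+B_Q+K$ for Theorem \ref{composite}. Take $R=1+4d$ for Theorem \ref{radial}, where $K=d/4$. In both cases $K\le R$ and $|\widehat Q|\le R$ on $\Omega$. Extend $f$ to $\RR$ by its endpoint values, which changes neither $|f|_\alpha$ nor $\|f\|_\infty$, and let $\tau_j=Rt_j$. On $\Omega$,
$$|(I_\tau f)(\widehat Q)-f(Q)|\le|(I_\tau f-f)(\widehat Q)|+|f(\widehat Q)-f(Q)|\le|f|_\alpha\Big(\frac RN\Big)^\alpha+|f|_\alpha\Big(\frac K{N^2}\Big)^\alpha.$$
With Lemma \ref{twice} and the bound on $\gamma_j$, this proves (\ref{rate}).

It remains to count. The radial network is determined by $2N+1$ values of $f$. The composite network also needs $R$, the $qn_q+1$ coefficients of the $p_k$, and at most $n_qd$ filter entries. This gives both bounds on $\mathcal N$.

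For $\mathcal N^*$, a bias obeying (\ref{bias}) has at most $2s+1$ parameters. With $L=J_2-J_1$, the biases of the second group thus contribute at most
$$(2s+1)(L-1)+D+Ls=(3s+1)(L-1)+D+s\le(14N+22)D+s,$$
because $L-1\le(2N+3)D/(s-1)$ and $3s+1\le7(s-1)$. For Theorem \ref{radial}, put $D=d$ and add $2N+1$. For Theorem \ref{composite}, we have $sJ_1<(2n_q+1)d$, so $D\le2n_q+1$. Add $(3s+2)J_1\le8n_qd+3s+2$ for the first group and $2N+qn_q+3$ for the last layer. This gives both bounds on $\mathcal N^*$.

Finally, accuracy $\epsilon$ is reached with $N=\max\{1,\lceil\Lambda\epsilon^{-1/\alpha}\rceil\}\le\Lambda\epsilon^{-1/\alpha}+1$, where $\Lambda=R(2|f|_\alpha)^{1/\alpha}$ for Theorem \ref{composite} and $\Lambda=R(3|f|_\alpha)^{1/\alpha}$ for Theorem \ref{radial}. The stated complexities follow from $n_q\le d^q$, $1+4d\le5d$ and $14d+2\le15d$.
\end{proof}

\section{Shallow Networks Approximate More Slowly}

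Let $\mu$ be the rotation-invariant probability measure on the unit sphere. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_2$ refer to Lebesgue measure on $\BB$, normalized to have mass $1$.

\begin{lemma}\label{squares}
For $m\in\NN$ and $a_1,\dots,a_N\in\RR^d$, there is a form $P$ of degree $2m$ that vanishes at every $a_k$, satisfies $0\le P\le1$ on the unit sphere, and has $\int P\,d\mu\ge1-N/n_m$.
\end{lemma}

\begin{proof}
The forms of degree $m$ that vanish at all $a_k$ make up a subspace of dimension $n\ge n_m-N$. Choose an $L_2(\mu)$-orthonormal basis $e_1,\dots,e_n$ of this subspace, and extend it to an orthonormal basis $e_1,\dots,e_{n_m}$ of all forms of degree $m$. The sum $\sum_{i\le n_m}e_i^2$ is the same for every orthonormal basis, so it is rotation invariant. On the sphere it therefore equals its mean, which is $n_m$. Take $P=n_m^{-1}\sum_{i\le n}e_i^2$.
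\end{proof}

\begin{lemma}\label{compare}
Let $m,N\in\NN$ with $N<n_m$, and let $\Phi\in L_2(\BB)$ be radial. There is a univariate polynomial $p$ of degree less than $m$ such that
$$\|\Phi-g\|_2^2\ge\Big(1-\frac N{n_m}\Big)\big\|\Phi-p(|\cdot|^2)\big\|_2^2\qquad\text{for all }g\in\mathcal S_N.$$
\end{lemma}

\begin{proof}
Let $\psi$ range over the smooth radial functions with compact support in the open ball. Let $X$ be the closure in $L_2(\BB)$ of the space of all $\Delta^m\psi$, and write $\Phi=u+r$ with $u\in X$ and $r\perp X$. Both parts are radial.

We first identify $r$. If $\varphi$ is any test function on the open ball and $\psi$ is its average over rotations, then $\langle r,\Delta^m\varphi\rangle=\langle r,\Delta^m\psi\rangle=0$. So $\Delta^mr=0$ in the sense of distributions. A harmonic distribution is a smooth harmonic function (Weyl's lemma), and a radial one on the ball is constant by the mean value property. Since $\Delta|x|^{2j+2}=(2j+2)(2j+d)|x|^{2j}$, induction on $m$, applied to $\Delta r$, shows that $r=p(|x|^2)$ with $\deg p<m$.

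Now let $g=\sum_kc_k\sigma_k(a_k\cdot x-b_k)$. Take $P$ from Lemma \ref{squares} and put $\lambda=\int P\,d\mu>0$. If the $\sigma_k$ are smooth, then $P(\partial)g=0$ by (\ref{chain}), and integration by parts gives
\begin{equation}\label{kill}
\langle g,P(\partial)\psi\rangle=0.
\end{equation}
Uniform approximation on compact intervals extends (\ref{kill}) to continuous $\sigma_k$.

Extend $\Phi$ and $\psi$ by zero to $\RR^d$. The Fourier transforms of $\Phi$ and $\Delta^m\psi$ are radial. The transform of $P(\partial)\psi$ at $\omega\ne0$ is that of $\Delta^m\psi$ multiplied by $P(\omega/|\omega|)$. Plancherel's theorem in polar coordinates therefore gives
$$\langle\Phi,P(\partial)\psi\rangle=\lambda\langle\Phi,\Delta^m\psi\rangle,\qquad
\|P(\partial)\psi\|_2^2=\Big(\int P^2d\mu\Big)\|\Delta^m\psi\|_2^2\le\lambda\|\Delta^m\psi\|_2^2.$$
By (\ref{kill}) and the Cauchy--Schwarz inequality,
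$$\lambda\langle\Phi,\Delta^m\psi\rangle=\langle\Phi-g,P(\partial)\psi\rangle\le\sqrt\lambda\,\|\Phi-g\|_2\,\|\Delta^m\psi\|_2.$$
Let $\Delta^m\psi$ tend to $u$ in $L_2(\BB)$. As $\langle\Phi,u\rangle=\|u\|_2^2$, we obtain $\|\Phi-g\|_2^2\ge\lambda\|u\|_2^2$. This is the claim, since $u=\Phi-p(|\cdot|^2)$ and $\lambda\ge1-N/n_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the lower bound, let $m=\lfloor dN^{1/(d-1)}\rfloor$. Then
$$n_m=\prod_{j=1}^{d-1}\frac{m+j}j\ge\Big(\frac{m+1}{d-1}\Big)^{d-1}\ge\Big(\frac d{d-1}\Big)^{d-1}N\ge2N.$$
Consider
$$\Phi(x)=A\sin(4\pi m|x|^d),\qquad A=\frac1{14md}.$$
It belongs to $\mathcal B$ because $A(1+4\pi md)\le1$. Let $p$ be given by Lemma \ref{compare}. Under the normalized measure on $\BB$, the variable $y=|x|^d$ is uniform on $[0,1]$, so
$$\big\|\Phi-p(|\cdot|^2)\big\|_2^2=\int_0^1\big(A\sin(4\pi my)-p(y^{2/d})\big)^2dy.$$
The sine has $2m$ periods in $[0,1]$, while $p(y^{2/d})$ changes sign fewer than $m$ times. Thus $p(y^{2/d})$ keeps one sign, in the weak sense, on each of at least $m$ periods. On half of such a period the sine has the opposite sign, and that half contributes at least $A^2/(8m)$. The integral is therefore at least $A^2/8$. By Lemma \ref{compare}, every $g\in\mathcal S_N$ satisfies
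$$\|\Phi-g\|_{L_\infty(\BB)}\ge\|\Phi-g\|_2\ge\frac A4\ge\frac1{56d^2}\,N^{-\frac1{d-1}}.$$
This proves (\ref{lower}).

For the upper bound, let $f(|\cdot|^2)\in\mathcal B$ and set $f(u)=f(1)$ for $u>1$. The Lipschitz condition along a radius gives
\begin{equation}\label{holder}
|f(u)-f(u')|\le|\sqrt u-\sqrt{u'}|\le|u-u'|^{1/2},\qquad u,u'\ge0.
\end{equation}
Apply Lemma \ref{twice} with $v(x)=x$, $p_k(u)=u^2$, and the knots $\tau_0=-1$ and $\tau_j=\big(\frac{j-1}{2N}\big)^2$ for $1\le j\le2N+1$. By (\ref{remainder}),
$$0\le\widehat Q(x)-|x|^2\le\frac d{4N^2},\qquad x\in\BB.$$
By (\ref{holder}), $f$ oscillates by at most $1/(2N)$ on each $[\tau_j,\tau_{j+1}]$ with $j\ge1$. Also $I_\tau f=f$ on $[1,\infty)$. Hence the output $(I_\tau f)\circ\widehat Q\in\mathcal H_N$ satisfies
$$\big|(I_\tau f)(\widehat Q(x))-f(|x|^2)\big|\le\frac1{2N}+\big(\widehat Q(x)-|x|^2\big)^{1/2}\le\frac{1+\sqrt d}{2N}.$$
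This proves (\ref{upper}).
\end{proof}

The network just used differs from that of Theorem \ref{radial} only in $c$ and the last bias. If one keeps the last bias of Theorem \ref{radial} as well, then (\ref{holder}) and that theorem with $\alpha=1/2$ give the error $2\sqrt{1+4d}\,N^{-1/2}$, which is still within the bound of \cite{MSZ}.

\end{document}
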